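# Smooth Experiments for Learning under Long Carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the long-run value of every setting of a continuous treatment from one run of a nonstationary system that remembers past treatments. The standard tool is the switchback experiment, which jumps to a random setting and waits for the carryover to fade. We replace most of the jumps by deterministic interpolation along a space-filling tour. The resulting design is minimax optimal among all adaptive experiments, up to constants, for every dimension $d$, smoothness $s$ and decay profile of the carryover. When carryover at lag $m$ decays as $m^{-\alpha}$, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2-\max\{d/s,\,1/\alpha\}})$ rounds, whereas every switchback needs $\tilde\Omega(\varepsilon^{-2-d/s-1/\alpha})$. For $s\le1$, the same idea determines the minimax policy regret of adversarial continuum-armed bandits with fading memory, up to one logarithm.

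## 1. Introduction

Many deployed systems are controlled by a few continuous parameters, such as prices, advertising levels or the gains of a feedback policy. We call a setting of these parameters a *dose*. To tune the system, one wants its dose–response function: the average outcome that each dose would produce if it were kept in place.

This function is hard to learn from a single run. The environment drifts, so the experiment must be randomized and must return to each dose often. Past doses also carry over, which makes frequent changes misleading.

A switchback experiment handles both problems by holding a random dose for a while and discarding the first observations after each switch. Its theory is well developed for two treatments (Bojinov et al., 2023; Hu & Wager, 2022). With a continuum of doses, it pays a full waiting period for every dose it tries, so the cost of carryover multiplies the cost of nonparametric estimation. We ask whether this product is necessary, and what the optimal experiment is.

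Our starting point comes from imitation learning. Le et al. (2016) replaced random switching between policies by deterministic interpolation between them. In a stable system, the state then moves only in proportion to the change in the policy. We use this principle to visit many doses within one waiting period, in a design called GLIDE (**G**radua**L** **I**nterpolation **DE**sign). The results are as follows.

- We determine the minimax error of dose–response learning for every decay profile, with no logarithmic gap. GLIDE attains it without adapting to the outcomes.
- We determine the best error of switchbacks up to logarithms. Under power-law carryover it is polynomially worse, even with adaptive holding times and an arbitrary estimator.
- For Lipschitz and rougher losses, we give an online variant whose policy regret is optimal up to one logarithm.

## 2. Problem Formulation

Let $\Theta=[-1,1]^d$ and let $|\cdot|$ be the maximum norm. In round $t=1,\dots,T$, the learner chooses $w_t\in\Theta$ and observes
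$$Y_t=F_t(w_1,\dots,w_t)+\xi_t .$$
The measurable responses $F_t:\Theta^t\to[-1,1]$ are unknown and fixed in advance, and they may vary arbitrarily with $t$. The noise variables $\xi_t\in[-1,1]$ have mean zero and are independent of each other and of the learner's random seed. The target is
$$V(\theta)=\frac1T\sum_{t=1}^T\bar F_t(\theta),\qquad \bar F_t(\theta)=F_t(\theta,\dots,\theta).$$
An *experiment* is a rule for choosing doses, possibly randomized and adaptive, together with an estimator $\hat V$. Its error is $\big(\mathbb E\int_\Theta(\hat V-V)^2\big)^{1/2}$.

Throughout, $T\ge2$. The constant $C$ and the constants hidden in $\lesssim$ and $\asymp$ depend only on $d$ and $s$.

### 2.1 Smooth Responses & Fading Memory

A *profile* is a nonincreasing sequence $1=\Gamma(1)\ge\Gamma(2)\ge\dots\ge0$. It limits the influence of the $m$-th most recent dose $w_{t-m+1}$. Fix $s>0$ and put $k=\lceil s\rceil-1$.

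**Definition 2.1 (Response class).** The class $\mathcal F(s,\Gamma)$ consists of the sequences $(F_t)$ that satisfy the following conditions for every $t$.

- **Condition 1 (Fading memory).** If $w,w'\in\Theta^t$ agree in their $m-1$ most recent doses, then $|F_t(w)-F_t(w')|\le\Gamma(m)$.
- **Condition 2 (Smoothness).** For each $\theta\in\Theta$ there is a polynomial $P_{t,\theta}$ of total degree at most $k$ such that
$$|F_t(w)-P_{t,\theta}(w)|\le\max_{m\le t}\ \Gamma(m)\,|w_{t-m+1}-\theta|^s\qquad\text{for all }w\in\Theta^t.$$

In particular, $P_{t,\theta}(\theta,\dots,\theta)=\bar F_t(\theta)$. For $s=1$, both conditions follow, up to scaling, from Lipschitz continuity in the weighted norm of Boyd & Chua (1985).

The next two examples belong to the class for integer $s$, after the outcomes are divided by a constant (Appendix A.6).

**Example 2.1 (Contractive systems).** Let $y_t=A_t(y_{t-1},w_t)$ and $F_t=\varphi_t(y_t)$. Suppose that $A_t$ is $\rho$-Lipschitz in the state with $\rho<1$, that $\varphi_t$ is bounded, and that both maps have uniformly bounded derivatives up to order $s$. Then one can take $\Gamma(m)=\kappa^{m-1}$ for any $\kappa\in(\rho,1)$.

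**Example 2.2 (Distributed lags).** Let $F_t=\varphi_t(\sum_m\gamma_mw_{t-m+1})$ or $F_t=\sum_m\gamma_m\varphi_t(w_{t-m+1})$, with $\varphi_t$ as above and probability weights $\gamma_m$. Such models are used for advertising (Jin et al., 2017). Any profile with $\sum_m\gamma_m/\Gamma(m)<\infty$ works. For $\gamma_m\propto m^{-1-\alpha'}$, one can take $\Gamma(m)=m^{-\alpha}$ with any $\alpha<\alpha'$.

**Definition 2.2 (Switchback).** An experiment is a *switchback* if there is a distribution $\nu$ on $\Theta$ such that $w_1\sim\nu$, and in each later round the learner either keeps its dose or plays a fresh independent draw from $\nu$. The decision to switch may depend on all past doses and outcomes, and on further randomness.

Two rates describe our results:
$$r=\max_{1\le m\le T}\min\Big\{\Gamma(m),\ \Gamma(m)^{\frac d{2s+d}}\big(\tfrac mT\big)^{\frac s{2s+d}}\Big\},\qquad
\bar r=\max_{1\le m\le T}\min\Big\{\Gamma(m),\ \big(\tfrac mT\big)^{\frac s{2s+d}}\Big\}.$$
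They satisfy $T^{-s/(2s+d)}\le r\le\bar r\le1$.

## 3. Related Work

Without carryover or drift, our problem is nonparametric regression. Its rate is $T^{-s/(2s+d)}$ (Stone, 1982), even with adaptive sampling (Castro et al., 2005).

**Experiments with Carryover.** For two treatments, Bojinov et al. (2023) optimize switchbacks under finite carryover. Hu & Wager (2022) use burn-in periods to obtain error $O(\sqrt{\log T/T})$ under geometric mixing, and Hu (2026) optimizes random holding times. Leung (2022) treats polynomially decaying spatial interference. The temporal analogue of his bias–variance trade-off gives $T^{-\alpha/(2\alpha+1)}$. Zeng et al. (2026) name infinite-order carryover as an open direction for their multi-unit designs. We know of no earlier minimax result for a continuum of treatments in this setting.

Changing a dose gradually is an old device in field trials, where it reduces the need for guard rows (Nelder, 1962; Cleaver et al., 1970).

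**Bandits with Memory.** Arora et al. (2012) control policy regret by holding each action for a batch of rounds. For Lipschitz losses with bounded memory, this gives $\tilde O(T^{(d+2)/(d+3)})$. Koren et al. (2017a,b) obtain $\tilde O(T^{(d+1)/(d+2)})$ when memory takes the form of a known one-step movement cost. Their algorithm exploits the low cost of short moves, and it is the closest predecessor of our online result. Kumar et al. (2023) study unbounded memory for convex losses with full information.

**What Is New.** The holding technique gives the rate $\bar r$. We show that no switchback improves on it by more than logarithms, and that the true rate is $r$. In the online problem, we allow unknown memory of unbounded length, which also corrupts the feedback.

We use several classical tools: Hilbert's ordering, higher-order kernels, Richardson extrapolation, systematic sampling (Madow, 1949) and the van Trees inequality (Gill & Levit, 1995). The switchback lower bound uses the multi-scale random walk of Dekel et al. (2014).

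## 4. Gradual Interpolation Algorithm

GLIDE repeats three steps:

1. Draw a random anchor and an interpolation weight $\beta$.
2. Interpolate deterministically between the anchor and a slow tour of $\Theta$.
3. Weight the observations so as to extrapolate to $\beta=0$, where the dose would be constant.

**The Tour.** Let $B=2^{d\ell}$ and divide $\Theta$ into $B$ equal dyadic cubes. The Hilbert ordering lists them so that consecutive cubes share a face and every coarser dyadic cube occupies a contiguous part of the list (Butz, 1971). Let $H(1),\dots,H(B)$ be their centers in this order.

**Extrapolation Weights.** Put $q=3k$ and fix a set $\mathcal B$ of $q+1$ points in $[1/16,1/8]$. Lagrange interpolation gives weights $\lambda(\beta)$ with $\sum_{\beta\in\mathcal B}\lambda(\beta)Q(\beta)=Q(0)$ for all polynomials $Q$ of degree at most $q$.

Let $K$ be a bounded function supported on $\Theta$ with $\int KQ=Q(0)$ for all $d$-variate polynomials of degree at most $q$. The $L^2(\Theta)$ representer of evaluation at zero on these polynomials is one choice.

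**Folding.** Let $\Phi$ apply $z\mapsto3z-4z^3$ to each coordinate. This map is $9$-Lipschitz on $\Theta$, sends $\Theta$ into itself, and sends $[-\frac12,\frac12]^d$ bijectively onto $\Theta$. Every dose, including those on the boundary, is therefore the image of an interior point.

> **Algorithm 1: GLIDE**
>
> **Input:** $T,d,s,\Gamma$.
>
> 1. Let $B$ be the smallest power of $2^d$ with $B\ge Tr^2$. Put $h=B^{-1/d}/4$.
> 2. Divide time into blocks of $B$ rounds. Let $H_t$ run through $H(1),\dots,H(B)$, forward in odd blocks and backward in even blocks.
> 3. Draw independent pairs $(c_j,\beta_j)$ uniformly from $\Theta\times\mathcal B$, for $j\ge1$.
> 4. Block $2j-1$ uses pair $j$. An independent fair coin decides whether block $2j$ uses pair $j$ or pair $j+1$. Let $W_j$ be block $2j$ in the first case and block $2j+1$ in the second.
> 5. In round $t$, with current pair $(c,\beta)$, play $w_t=\Phi(z_t)$, where $z_t=(1-\beta)c+\beta H_t$.
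>
> **Output:** Let $n$ be the number of $j\ge1$ with $(2j+1)B\le T$. For $\theta=\Phi(x)$ with $|x|\le\frac12$, return
> $$\hat V(\theta)=\frac2T\sum_{j=1}^n\sum_{t\in W_j}\psi_tY_t,\qquad \psi_t=(q+1)\lambda(\beta)\Big(\frac{2-2\beta}h\Big)^dK\Big(\frac{z_t-x}h\Big).$$

**Random Warm-up.** Each $W_j$ uses the same pair as the block before it, so its recent history contains no jump. Independent coins decide which blocks are retained, which prevents periodic drift from aligning with them.

## 5. Theoretical Results

The proofs are in Appendices A and B.

### 5.1 Stability of the Tour

The tour moves slowly enough that every lag contributes $O(r)$ to the remainder in Condition 2.

**Lemma 5.1.** *For all $a,a'\le B$ and all $m\le T$,*
$$|H(a)-H(a')|\le8\big(|a-a'|/B\big)^{1/d},\qquad \Gamma(m)\min\{1,(m/B)^{s/d}\}\le r.$$

The weights remove the polynomial part of the carryover exactly, and no block receives much weight.

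**Lemma 5.2.** *Conditionally on $t\in W_j$, we have $\mathbb E|\psi_t|\lesssim1$, and $\mathbb E[\psi_tQ(z_t,\beta)]=Q(x,0)$ for every polynomial $Q$ of total degree at most $q$. Moreover, $\sum_{t\in W_j}|\psi_t|\lesssim B$ always holds.*

### 5.2 Minimax Rate

**Theorem 5.3 (Upper Bound).** *For all responses in $\mathcal F(s,\Gamma)$ and all $\theta\in\Theta$, GLIDE satisfies $\mathbb E(\hat V(\theta)-V(\theta))^2\lesssim r^2$.*

**Theorem 5.4 (Lower Bound).** *Every experiment has error $\gtrsim r$ on some member of $\mathcal F(s,\Gamma)$, even when $\xi_t\equiv0$.*

*Remark.* Theorem 5.3 uses only the following property of the noise. For each fixed dose sequence,
$$\mathbb E\xi_t=0,\qquad|\mathbb E\xi_t\xi_{t'}|\le\Gamma(|t-t'|+1)^2.\tag{1}$$
It therefore covers bounded rewards of a hidden Markov chain whose kernels are smooth in the dose and contract total variation by a factor $\rho$. To see this, apply Example 2.1 to the law of the state, with $\kappa=\sqrt\rho$.

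### 5.3 Interpolation versus Switching

**Theorem 5.5 (Rate of Switchbacks).** *Some switchback has error $\lesssim\bar r$ throughout $\mathcal F(s,\Gamma)$. Every switchback has error $\gtrsim\bar r/(\log T)^{s+3/2}$ on some member of the class, even when $\xi_t\equiv0$.*

**Corollary 5.6 (Power-Law Carryover).** *Let $\Gamma(m)=m^{-\alpha}$ with $\alpha>0$ fixed. The minimax errors over all experiments and over switchbacks are, respectively,*
$$\Theta\big(T^{-1/(2+\max\{d/s,\,1/\alpha\})}\big)\qquad\text{and}\qquad\tilde\Theta\big(T^{-1/(2+d/s+1/\alpha)}\big).$$

When $\alpha\ge s/d$, GLIDE matches the rate of ordinary regression, and its parameters do not depend on $\alpha$. Switchbacks lose a power of $T$ for every finite $\alpha$.

### 5.4 Policy Regret

Now view $F_t$ as a loss. The policy regret is $\mathbb E\sum_tF_t(w_1,\dots,w_t)-T\min_\theta V(\theta)$. No convexity is assumed. Appendix B gives a variant of GLIDE that follows the same tour and slows down where past losses were small.

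**Theorem 5.7 (Minimax Policy Regret).** *Let $s\le1$. Algorithm 2 has policy regret $\lesssim Tr\log T$ throughout $\mathcal F(s,\Gamma)$. Every algorithm has policy regret $\gtrsim Tr$ on some member of the class.*

For Lipschitz losses and $\Gamma(m)=m^{-\alpha}$, the memoryless rate $\tilde\Theta(T^{(d+1)/(d+2)})$ is therefore attainable exactly when $\alpha\ge1/d$. Below this threshold, the rate is $\tilde\Theta(T^{(\alpha+1)/(2\alpha+1)})$.

## 6. Worked Cases

The table lists the number of rounds needed for error $\varepsilon$, as given by Corollary 5.6. Logarithms are omitted in the switchback column.

| $d$ | $s$ | $\alpha$ | No carryover | Best switchback | GLIDE (optimal) |
|---|---|---|---|---|---|
| 1 | 1 | 1 | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ |
| 1 | 2 | 1 | $\varepsilon^{-2.5}$ | $\varepsilon^{-3.5}$ | $\varepsilon^{-3}$ |
| 4 | 2 | 1/2 | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ | $\varepsilon^{-4}$ |

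For geometric carryover $\Gamma(m)=e^{-(m-1)/\tau}$ with $1\le\tau\le T$, the choice $m=\lceil\tau\rceil$ attains the maximum defining $r$ up to a constant. The minimax error is then of order $(\tau/T)^{s/(2s+d)}$, with no logarithm for burn-in.

## 7. Conclusion

We determined the minimax rate of dose–response learning under arbitrary fading carryover and drift. Under a power law, switchbacks pay the product of the cost of memory and the cost of resolution, while deterministic interpolation pays only the larger of the two.

Our algorithms take $s$ and a valid profile as input, and their constants grow with $d$. The lower bounds concern the full class $\mathcal F(s,\Gamma)$, so particular submodels may be easier. We leave policy regret for $s>1$ open.

# Supplementary Material

## A. Detailed Proofs

### A.1 Proof of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Let $a\ne a'$, and take the least $i\ge0$ with $2^{di}\ge|a-a'|$. The dyadic cubes of side $2\cdot2^{i-\ell}$ occupy consecutive runs of $2^{di}$ indices. Hence $H(a)$ and $H(a')$ lie in one such cube or in two that touch. Their distance is at most $4\cdot2^{i-\ell}\le8(|a-a'|/B)^{1/d}$.

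By the definition of $r$, each $m\le T$ satisfies $\Gamma(m)\le r$ or $\Gamma(m)\big(m/(Tr^2)\big)^{s/d}\le r$. Since $B\ge Tr^2$, either case gives the second claim. ∎

*Proof of Lemma 5.2.* The event $t\in W_j$ depends only on a coin, so the current pair is still uniform given this event. Given $\beta$, the point $z_t$ has density $(2-2\beta)^{-d}$ on a cube containing $[-\frac34,\frac34]^d$. This cube contains $x+[-h,h]^d$. Therefore
$$\mathbb E[\psi_tQ(z_t,\beta)]=\sum_{\beta\in\mathcal B}\lambda(\beta)\int K(u)\,Q(x+hu,\beta)\,du=Q(x,0).$$
In the same way, $\mathbb E|\psi_t|=\sum_\beta|\lambda(\beta)|\int|K|\lesssim1$.

Within a block, the $z_t$ are distinct points of a grid with spacing $2\beta B^{-1/d}\ge h/2$. At most $5^d$ of them lie within distance $h$ of $x$, and each has $|\psi_t|\lesssim h^{-d}\lesssim B$. ∎

### A.2 Proof of Theorem 5.3: Upper Bound

Since $Tr^2\ge1$, we have $B/T\le2^dr^2$. If $n=0$, then $T<3B$, so $r\gtrsim1$ and the output $\hat V=0$ suffices. Assume $n\ge1$ and fix $\theta=\Phi(x)$. Put
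$$\Lambda_j=\frac2T\sum_{t\in W_j}|\psi_t|,\qquad v=\sum_{j=1}^n\mathbb E\Lambda_j^2 .$$
The variable $\Lambda_j$ depends only on coin $j$ and on pairs $j$ and $j+1$. Thus $\Lambda_j$ and $\Lambda_{j'}$ are independent when $|j-j'|\ge2$. Lemma 5.2 gives $\sum_j\mathbb E\Lambda_j\lesssim1$, so
$$\mathbb E\Big(\sum_j\Lambda_j\Big)^2\lesssim1+v.\tag{2}$$

**Noise.** The design does not depend on the outcomes, so we may condition on it. Rounds of $W_j$ and $W_{j'}$ are more than $B$ apart when $|j-j'|\ge2$. By (1) and (2), the noise term in $\hat V(\theta)$ has second moment at most $3v+C\,\Gamma(B+1)^2(1+v)$.

**Distant past.** For $t\in W_j$, let $w^{[t]}$ be the history up to round $t$ with all but the $B$ most recent doses replaced by $\theta$. Define
$$Z_j=\frac2T\sum_{t\in W_j}\psi_tF_t(w^{[t]}).$$
By Condition 1, the noiseless part of $\hat V(\theta)$ differs from $\sum_jZ_j$ by at most $\Gamma(B+1)\sum_j\Lambda_j$.

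**Variance.** The $B$ most recent doses use the same pair as round $t$. Hence $Z_j$ also depends only on coin $j$ and on pairs $j$ and $j+1$. Since $|Z_j|\le\Lambda_j$, we get $\operatorname{Var}(\sum_jZ_j)\le3v$.

**Bias.** For $t\in W_j$ and $m\le B$,
$$z_{t-m+1}=z_t+\beta(H_{t-m+1}-H_t).\tag{3}$$
Since $\Phi$ is cubic, $P_{t,\theta}(w^{[t]})$ is a fixed polynomial in $(z_t,\beta)$ of degree at most $3k=q$. Its value at $(x,0)$ is $\bar F_t(\theta)$. Lemma 5.2 gives
$$\mathbb E\big[\psi_tP_{t,\theta}(w^{[t]})\mid t\in W_j\big]=\bar F_t(\theta).$$

Let $\Delta$ be a uniform bound on $|F_t(w^{[t]})-P_{t,\theta}(w^{[t]})|$ over retained rounds with $\psi_t\ne0$. Each round in blocks $2,\dots,2n+1$ is retained with probability $1/2$, and at most $3B$ rounds lie outside these blocks. Therefore $|\mathbb E\sum_jZ_j-V(\theta)|\lesssim\Delta+B/T$. Together, the four steps give
$$\mathbb E(\hat V(\theta)-V(\theta))^2\lesssim\Delta^2+(B/T)^2+v+\Gamma(B+1)^2(1+v).\tag{4}$$

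The position in the Hilbert ordering changes by at most one per round, including at block boundaries. If $\psi_t\neq0$, then $|z_t-x|\le h$. By (3) and Lemma 5.1, for $m\le B$,
$$|w_{t-m+1}-\theta|\le9\big(h+8\beta(m/B)^{1/d}\big)\le12(m/B)^{1/d}.$$
Condition 2 and Lemma 5.1 now allow $\Delta=12^sr$. Lemma 5.1 also gives $\Gamma(B+1)\le r$, and Lemma 5.2 gives $v\lesssim n(B/T)^2\lesssim r^2$. Substituting in (4) proves the theorem. ∎

### A.3 Tools for the Lower Bounds

Each lower bound uses random responses that always lie in $\mathcal F(s,\Gamma)$. A bound on the average error then implies one on the worst-case error.

Let $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$ and $f(y)=0$ elsewhere. This is a $C^1$ density with Fisher information $\pi^2$. We use the following form of the van Trees inequality.

**Lemma A.1.** *Let $\sigma_1,\dots,\sigma_J$ and $\zeta_1,\dots,\zeta_n$ be independent with density $f$, and let $\omega>0$. Suppose we observe $X_j=\langle\sigma,v_j\rangle+\omega\zeta_j$, where the bounded vector $v_j$ is determined by $X_1,\dots,X_{j-1}$ and an independent seed. Put $S=\mathbb E\sum_j\|v_j\|_2^2$. Then every estimator satisfies*
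$$\frac1J\,\mathbb E\|\hat\sigma-\sigma\|_2^2\ge\frac1{\pi^2\big(1+S/(\omega^2J)\big)}.$$

*Proof.* We may assume $\hat\sigma\in[-1,1]^J$. Given the seed, the joint density of $(\sigma,X)$ is $C^1$ and compactly supported in $\sigma$. Its logarithmic derivative in $\sigma_a$ is
$$U_a=\frac{f'}f(\sigma_a)-\frac1\omega\sum_jv_{j,a}\frac{f'}f(\zeta_j).$$
Integration by parts gives $\mathbb E[(\hat\sigma_a-\sigma_a)U_a]=1$. The summands of $U_a$ are martingale differences, so $\mathbb EU_a^2=\pi^2(1+\omega^{-2}\mathbb E\sum_jv_{j,a}^2)$. By Cauchy–Schwarz, $\mathbb E(\hat\sigma_a-\sigma_a)^2\ge1/\mathbb EU_a^2$. Average over $a$ and use convexity of the reciprocal. ∎

**A Taylor bound.** Suppose that the derivatives of orders $i=k$ and $i=k+1$ of a function, in any direction $u$, are everywhere at most $A\|u\|_*^i$ in absolute value, for some seminorm $\|\cdot\|_*$. Then its degree-$k$ Taylor remainder at displacement $u$ is at most
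$$2A\min\{\|u\|_*^k,\|u\|_*^{k+1}\}\le2A\|u\|_*^s.\tag{5}$$

**Bumps.** Fix a smooth function $g$ with compact support in $(-1,1)^d$, $\max|g|=1$ and $\int g=0$. Divide $[\frac12,1]^d$ into $J=M^d$ equal cubes, and let $g_a$ be $g$ translated and dilated to cube $a$. For $\sigma\in[-1,1]^J$, put $\phi_\sigma=\sum_a\sigma_ag_a$. Then $|\phi_\sigma|\le1$, and for $i\le k+1$ its $i$-th derivative in direction $u$ is at most $C(M|u|)^i$ in absolute value.

Suppose $V=b+\mu\varepsilon\phi_\sigma$, where $b$ does not depend on $\theta$ and $\mu\ge1/2$ is known. The $g_a$ are orthogonal to each other and to constants, and $\|g_a\|_2^2\asymp1/J$. Put $\hat\sigma_a=\langle\hat V,g_a\rangle/(\mu\varepsilon\|g_a\|_2^2)$. Whenever the data have the form in Lemma A.1, Bessel's inequality gives
$$\mathbb E\int_\Theta(\hat V-V)^2\gtrsim\frac{\varepsilon^2}{1+S/(\omega^2J)}.\tag{6}$$

Below, $c_0>0$ is a sufficiently small constant that depends only on $d$ and $s$.

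### A.4 Proof of Theorem 5.4: Lower Bound

Let $m$ attain the maximum defining $r$, so that $r\le\Gamma(m)$. Put
$$\varepsilon=c_0r,\qquad M=8\big\lfloor(\Gamma(m)/r)^{1/s}\big\rfloor,\qquad L=\lceil m/2\rceil,\qquad n=\lfloor T/L\rfloor.$$
From $r^{2s+d}\le\Gamma(m)^d(m/T)^s$ we get $r^2T/m\le(\Gamma(m)/r)^{d/s}\le J$. Hence
$$\varepsilon^2n\le2c_0^2J.\tag{7}$$

Let $N_{j,a}$ be the average of $g_a(w_t)$ over $(j-1)L<t\le jL$. The bumps have disjoint supports, so $\|N_j\|_1\le1$. Draw $\sigma$ and $\zeta$ as in Lemma A.1. Set $F_t=0$ for $t<L$, and
$$F_t=\tfrac12\zeta_j+\varepsilon\langle\sigma,N_j\rangle\qquad\text{for }jL\le t<(j+1)L,\quad t\le T.\tag{8}$$

This response is bounded by one and depends only on the $2L-1\le m$ most recent doses. Its oscillation is at most $2\varepsilon\le\Gamma(m)$, which gives Condition 1. By (5), its Taylor remainder is at most $C\varepsilon M^s\max_{i\le m}|w_{t-i+1}-\theta|^s$. Since $\varepsilon M^s\le8^sc_0\Gamma(m)$, Condition 2 holds too.

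The data are $X_j=Y_{jL}$ for $j\le n$, and $N_j$ is chosen before $X_j$ is seen. Lemma A.1 applies with $\omega=1/2$, $v_j=\varepsilon N_j$ and $S\le\varepsilon^2n$. The target has the required form, with $\mu=(T-L+1)/T\ge1/2$. By (6) and (7), the error is $\gtrsim\varepsilon\asymp r$. ∎

### A.5 Proof of Theorem 5.5 and Corollary 5.6: Switchbacks

**Upper bound.** Run Algorithm 1 with $\beta\equiv0$ and
$$B=\lceil T\bar r^{\,2+d/s}\rceil\le2T\bar r^{\,2+d/s},\qquad h=\bar r^{1/s}/4,\qquad\psi_t=(2/h)^dK\big((z_t-x)/h\big).$$
This is a switchback. The case $n=0$ is trivial as before. Otherwise, the two expectation claims of Lemma 5.2 still hold, and so does (4).

We may now take $\Delta=(9h)^s\lesssim\bar r$. Since $\mathbb E\psi_t^2\lesssim h^{-d}$, we have $v\lesssim B/(Th^d)\lesssim\bar r^2$. Finally, $((B+1)/T)^{s/(2s+d)}>\bar r$, so the definition of $\bar r$ forces $\Gamma(B+1)\le\bar r$. The error is therefore $\lesssim\bar r$.

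**Lower bound: construction.** Write $w^{(1)}$ for the first coordinate of a dose. After reflecting $\Theta$ if necessary, we have $\nu(w^{(1)}>0)\le1/2$. Let $m$ attain the maximum defining $\bar r$, and put
$$D=\lfloor\log_2T\rfloor+1,\qquad R=2\ln(2T),\qquad M=\lceil\bar r^{-1/s}\rceil,\qquad\varepsilon=c_0\bar r/D^{s+3/2}.$$

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Divide time into epochs of $m$ rounds. For $t$ in the epoch that starts at $t_0$, define the gate
$$G_t=\chi(E_t),\qquad E_t=\sum_{i=t_0}^te^{-Rw_i^{(1)}}.$$
The gate is nonincreasing within an epoch, and it vanishes once a dose has $w^{(1)}\le0$. It equals one on constant histories in $[\frac12,1]^d$.

Let $\mathrm{pa}(t)$ be $t$ with its lowest nonzero binary digit cleared. Following Dekel et al. (2014), but with bounded increments, put $b_0=0$ and $b_t=b_{\mathrm{pa}(t)}+\zeta_t/(2D)$. Then $|b_t|\le1/2$. With $\sigma$ and $\zeta$ as in Lemma A.1, set
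$$F_t=b_t+\varepsilon\phi_\sigma(w_t)G_t .$$
The target is $V=\frac1T\sum_tb_t+\varepsilon\phi_\sigma$.

**Membership in the class.** The response depends on at most $m$ doses, and its oscillation is at most $2\varepsilon\le\Gamma(m)$. This gives Condition 1.

For a direction $u$, put $\|u\|=\max_{t_0\le i\le t}|u_i|$. The $i$-th derivative of $E_t$ is at most $(R\|u\|)^iE_t$ in absolute value. All derivatives of $\chi$ vanish when $E_t\ge1$, so the $i$-th derivative of $G_t$ is at most $C(R\|u\|)^i$. By the product rule, (5) applies with $A=C\varepsilon$ and $\|u\|_*=M|u_t|+R\|u\|$. The Taylor remainder is therefore at most
$$C\varepsilon\big(M^s|u_t|^s+R^s\|u\|^s\big)\lesssim c_0\big(|u_t|^s+\Gamma(m)\|u\|^s\big).$$
This gives Condition 2 for small $c_0$.

**Information.** Put $N_t=(g_a(w_t)G_t)_{a\le J}$, with $N_0=0$ and $Y_0=0$. Observing the outcomes is equivalent to observing
$$X_t=Y_t-Y_{\mathrm{pa}(t)}=\varepsilon\langle\sigma,N_t-N_{\mathrm{pa}(t)}\rangle+\zeta_t/(2D).$$
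The intervals $(\mathrm{pa}(t),t]$ have at most $D$ different lengths, and intervals of equal length are disjoint. Hence
$$\sum_t\|N_t-N_{\mathrm{pa}(t)}\|_2^2\le2\sum_t\|N_t-N_{\mathrm{pa}(t)}\|_1\le2D\sum_t\|N_t-N_{t-1}\|_1.$$

Cut each epoch into pieces at the switching times. On a piece, $N_t$ is a fixed vector of $\ell_1$ norm at most one, multiplied by a nonincreasing number in $[0,1]$. Its variation, counted from zero before the piece to zero after it, is at most $2$.

The $i$-th piece of an epoch can be nonzero only if the fresh draws that start pieces $2,\dots,i$ all have positive first coordinate. For any switching rule, this has probability at most $2^{-(i-1)}$. Each epoch thus has at most two nonzero pieces in expectation, and
$$\mathbb E\sum_t\|N_t-N_{t-1}\|_1\le4\lceil T/m\rceil\le8T/m.$$

So Lemma A.1 applies with $\omega=1/(2D)$ and $S\le16D\varepsilon^2T/m$. Since $J\ge\bar r^{-d/s}$ and $\bar r^{\,2+d/s}\le m/T$,
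$$\frac S{\omega^2J}\le\frac{64D^3\varepsilon^2T}{mJ}\le64c_0^2.$$
By (6), the error is $\gtrsim\varepsilon$. ∎

*Proof of Corollary 5.6.* The second term in the definition of $r$ is $m^{(s-\alpha d)/(2s+d)}T^{-s/(2s+d)}$. If $\alpha\ge s/d$, it is nonincreasing in $m$, and the maximum is attained at $m=1$. Otherwise it increases and meets $m^{-\alpha}$ at $m=T^{1/(2\alpha+1)}$.

For $\bar r$, the two terms meet where $T=m^{1+\alpha(2+d/s)}$. Rounding $m$ changes either rate by a factor that depends only on $\alpha$. Theorems 5.3–5.5 give the claim. ∎

### A.6 Verification of the Examples

Constants in this subsection may depend on the example.

In Example 2.1, changing the doses at lags $m$ and beyond changes $y_t$ by at most $C\sum_{i\ge m}\rho^{i-1}$. This gives Condition 1.

For Condition 2, differentiate along a direction $u$, and put $U_t=\max_m\kappa^{(m-1)/s}|u_{t-m+1}|$. Then $U_{t-1}\le\kappa^{-1/s}U_t$. We show by induction on $i\le s$ that the $i$-th derivative satisfies $\|y_t^{(i)}\|\le CU_t^i$. The chain rule and the lower-order bounds give
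$$\|y_t^{(i)}\|\le\rho\|y_{t-1}^{(i)}\|+CU_t^i .$$
Unrolling this recursion gives a convergent geometric series, because $\rho\kappa^{-i/s}<1$. Taylor's theorem then bounds the remainder of $F_t$ by $CU_t^s$, as required.

In Example 2.2, put $A=\sum_m\gamma_m/\Gamma(m)$. Then $\sum_{i\ge m}\gamma_i\le A\Gamma(m)$, which gives Condition 1. In both models the Taylor remainder is at most $C\sum_m\gamma_m|u_{t-m+1}|^s$, by Jensen's inequality in the first. This is at most $CA\max_m\Gamma(m)|u_{t-m+1}|^s$. ∎

## B. Online Learning with a Weighted Tour

### B.1 Variant of GLIDE Using Exponential Weights

Assume $s\le1$. The learner can compute
$$e_t=\max_{m\le t}\Gamma(m)\,|w_{t-m+1}-w_t|^s\in[0,2].$$
Condition 2 gives $|F_t(w_1,\dots,w_t)-\bar F_t(w_t)|\le e_t$ and $|\bar F_t(\theta)-\bar F_t(\theta')|\le|\theta-\theta'|^s$.

> **Algorithm 2: Online GLIDE**
>
> Take $B$ as in Algorithm 1. Put $n=\lfloor T/B\rfloor$ and $\eta=\sqrt{B\ln(2B)/T}$, and let $p_1$ be uniform on $\{1,\dots,B\}$. In block $j=1,\dots,n$:
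>
> 1. Let $Q_j:[0,1)\to\{1,\dots,B\}$ be the quantile function of $p_j$. Draw $U_j$ uniformly from $[0,1)$.
> 2. In round $i=0,\dots,B-1$ of the block, play $H(I_t)$, where $I_t=Q_j\big((U_j+i/B)\bmod1\big)$.
> 3. Put $\hat\ell_j(a)=\dfrac1{Bp_j(a)}\sum_{t\in\text{block }j:\,I_t=a}(Y_t-e_t+4)$.
> 4. Set $p_{j+1}(a)\propto p_j(a)\exp(-\eta\hat\ell_j(a))$.
>
> Play arbitrarily in the remaining rounds.

### B.2 Proof of Theorem 5.7: Policy Regret

**Upper bound.** The rounds outside complete blocks cost at most $2B\lesssim Tr$. We may therefore assume $n\ge1$ and restrict all sums to $t\le nB$.

Each summand in step 3 lies in $[0,6]$. For nonnegative losses, exponential weights satisfies, for every $a$ (Cesa-Bianchi & Lugosi, 2006),
$$\sum_j\big(\langle p_j,\hat\ell_j\rangle-\hat\ell_j(a)\big)\le\frac{\ln B}\eta+\frac\eta2\sum_j\langle p_j,\hat\ell_j^{\,2}\rangle.\tag{9}$$

Condition on the past at the start of block $j$. Each $I_t$ has law $p_j$. The number $n_a$ of visits to $a$ has mean $Bp_j(a)$. It is at most $Bp_j(a)+1$, because the sampled quantiles are spaced $1/B$ apart. Thus
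$$\mathbb E\langle p_j,\hat\ell_j^{\,2}\rangle\le36\sum_a\frac{\mathbb En_a^2}{B^2p_j(a)}\le36\sum_a\frac{Bp_j(a)+1}B=72.$$

With sums over block $j$, we also have
$$B\langle p_j,\hat\ell_j\rangle=\sum_t(Y_t-e_t+4),\qquad B\,\mathbb E\hat\ell_j(a)\le\sum_t\big(\bar F_t(H(a))+4\big).$$
Every dose is within $B^{-1/d}$ of some $H(a)$. Multiplying (9) by $B$ therefore bounds the regret by
$$C\sqrt{TB\ln(2B)}+TB^{-s/d}+\mathbb E\sum_te_t.\tag{10}$$
The first term is $\lesssim Tr\sqrt{\log T}$. The second is at most $Tr$, by Lemma 5.1 with $m=1$.

To bound the third, group the lags dyadically. Lemma 5.1 gives
$$e_t\le2r+\sum_{b=1,2,4,\dots,B}\Gamma(b)\,D_{t,b},\qquad D_{t,b}=\max_{0\le i<\min\{2b,\,t\}}|w_{t-i}-w_t|^s.$$
Put $\delta=2b/B$. We claim that the average of $\mathbb ED_{t,b}$ over a block is $\lesssim\delta^{s/d}$. This is immediate if $\delta\ge1$, so assume $\delta<1$.

Let $y$ be the quantile used in round $t$, which is uniform on $[0,1)$. Call $t$ exceptional if $y<\delta$ or if $t$ is among the first $2b$ rounds of its block. The expected fraction of exceptional rounds is at most $2\delta\le2\delta^{s/d}$, and $D_{t,b}\le2$ always holds.

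In any other round, the last $2b$ indices lie between $Q_j(y-\delta)$ and $Q_j(y)$. Moreover,
$$\int_\delta^1\big(Q_j(y)-Q_j(y-\delta)\big)\,dy\le\delta B.$$
The claim now follows from Lemma 5.1 and Jensen's inequality, since $s/d\le1$.

By Lemma 5.1, each dyadic scale contributes $\lesssim\Gamma(b)(b/B)^{s/d}\le r$ per round on average. Hence $\mathbb E\sum_te_t\lesssim Tr\log T$, and (10) gives the upper bound.

**Lower bound.** Use the parameters and responses (8) of Appendix A.4, now with a nonnegative bump $g$ whose maximum is one. Membership in the class did not use $\int g=0$. Let $\mathbb P_0$ be the law of the seed and observations when $\sigma=0$. Let $\mathbb P_a$ be their law when $\sigma_a=-1$ and all other coordinates vanish.

In instance $a$, the regret is always nonnegative, and it is at least
$$\varepsilon\Big(T/2-L\sum_jN_{j,a}\Big).$$
Choose $a$ with $\mathbb E_0\sum_jN_{j,a}\le n/J$, and let $\mathcal E=\{\sum_jN_{j,a}\le2n/J\}$. Then $\mathbb P_0(\mathcal E)\ge1/2$. Since $J\ge8$, the regret on $\mathcal E$ is at least $\varepsilon T/4$.

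Define $\mathbb P'$ like $\mathbb P_a$, except that the shift $-\varepsilon N_{j,a}$ is omitted from the first block at which the running sum exceeds $2n/J$, and from all later blocks. Then $\mathbb P'(\mathcal E)=\mathbb P_a(\mathcal E)$. The shifts $x_j$ that define $\mathbb P'$ are predictable, and (7) gives $\sum_jx_j^2\le4c_0^2$ on every path.

Let $f_0$ be the density of $\zeta_j/2$, whose Fisher information is $4\pi^2$. Its Hellinger affinity with a translate satisfies
$$A(x):=\int\sqrt{f_0(y)f_0(y-x)}\,dy\ge1-\frac{x^2}2\int\big((\sqrt{f_0})'\big)^2=1-\frac{\pi^2x^2}2.$$
Under $\mathbb P_0$, the product $\prod_jA(x_j)^{-1}\sqrt{f_0(X_j-x_j)/f_0(X_j)}$ has mean one. Also $\prod_jA(x_j)\ge1-2\pi^2c_0^2$ on every path. So the affinity between $\mathbb P_0$ and $\mathbb P'$ is at least $1-2\pi^2c_0^2$, and their total variation distance is at most $2\pi c_0\le1/4$.

It follows that $\mathbb P_a(\mathcal E)\ge1/4$. The expected regret is at least $\varepsilon T/16\gtrsim Tr$. ∎
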